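# Scale-Layered Graph Models and Integrality Gaps for the Generalized Hop-Constrained Minimum Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Leitner ordered fourteen formulations of the generalized hop-constrained minimum spanning tree problem by the strength of their linear programming relaxations. This article extends that hierarchy by a strictly stronger model and quantifies its main steps for metric costs.

Let $n$ be the number of nodes, $K$ the number of clusters and $H$ the hop limit. On metric instances with a single root node, the best layered cluster graph model has worst-case integrality gap $K^{1/H}$, up to factors polylogarithmic in $n$, for every fixed $H\ge2$. On the same class, with $H$ part of the input, the strongest model of the hierarchy has worst-case gap $2^{\Theta(\sqrt{\log n})}$. Both lower bounds hold in the Euclidean plane.

The new model also records the decreasing sequence of length scales along each root path. Its relaxation can be solved in polynomial time and has polylogarithmic gap on all metric instances. A variant has gap $O(\log n\log^2K)$ and yields a randomized approximation algorithm with this ratio for metric instances, without violating the hop limit.

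**Keywords.** Integer programming, Generalized network design, Hop-constraints, Layered graph, Integrality gap

## 1 Introduction

In generalized network design, the nodes of a graph are grouped into clusters, and a network has to be built on one representative of each cluster. The basic example is the generalized minimum spanning tree problem [17]. To bound communication delays in backbone networks, Leitner [15] added a limit on the depth of the tree.

An instance of the resulting *Generalized Hop-Constrained Minimum Spanning Tree Problem (GHMSTP)* consists of a graph $G=(V,E)$ with costs $c\ge0$, a partition of $V$ into clusters $V_1,\dots,V_K$, and a hop limit $H$. The task is to find a cheapest tree that contains exactly one node of each cluster and has depth at most $H$ when rooted at its node in $V_1$.

Building on the layered graphs of Gouveia et al. [11], Leitner proposed fourteen formulations. His main theoretical result [15, Theorems 4.1–4.6] is a hierarchy of their linear programming (LP) relaxations. At its top is the layered graph model $\mathrm L_x^{c,++}$, which is strictly stronger than the best layered cluster graph model $\mathrm{CL}_x^{c,+}$. The hierarchy does not bound the distance of any model from the integer optimum. We are not aware of later work that provides such bounds or a stronger model designed for the GHMSTP. Layered graph techniques in general are surveyed in [10].

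For arbitrary costs, no polynomially solvable relaxation has a finite gap unless P = NP. Indeed, given a CNF formula, take $H=2$, a root, a cluster of two literals for each variable, and a singleton cluster for each clause. Give cost zero to the edges from the root to the literals and from each clause to its literals, and cost one to all others. The optimum is zero exactly when the formula is satisfiable. We therefore measure gaps on metric instances, a class that includes the Euclidean setting of the benchmarks in [15].

Several related problems have been studied from the viewpoint of approximation. For metric instances with singleton clusters, Althaus et al. [1] obtain ratio $O(\log n)$ by dynamic programming on tree embeddings; see also [3]. Without the hop limit, the metric GHMSTP agrees with the group Steiner tree problem up to a factor of two. For that problem, LP rounding gives ratio $O(\log^2n\log K)$ [6, 9], and Hajiaghayi and Yun [13] recently obtained $O(\log n\log K)$ relative to the integer optimum. The polylogarithmic algorithms for hop-constrained group Steiner trees in [7, 12] allow nonmetric costs, but exceed the hop limit by a polylogarithmic factor. Relaxations that store entire root paths [8, 18] preserve the depth, but have size $n^{\Theta(H)}$.

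**Scientific contribution.** We prove the following results.

a) A new formulation $\mathrm{SL}$ is strictly stronger than $\mathrm L_x^{c,++}$. For any fixed $\varepsilon>0$, it can be set up with $O(|V_1|K^\varepsilon)$ times as many variables. Its gap on metric instances is $O(\min\{H,\log n\}\log n\log^2K)$. A larger, still polynomially solvable variant $\mathrm{SL}^*$ has gap $O(\log n\log^2K)$ on these instances (Theorems 5.1 and 5.2).

b) On metric instances with $|V_1|=1$, the worst-case gap of $\mathrm L_x^{c,++}$ is $2^{\Theta(\sqrt{\log n})}$. The LP bound of $\mathrm{SL}$ can exceed that of $\mathrm L_x^{c,++}$ by a factor of this order, even in the Euclidean plane (Theorems 5.4 and 5.5).

c) On metric instances with $|V_1|=1$ and fixed $H\ge2$, the bound of $\mathrm L_x^{c,++}$ can exceed that of $\mathrm{CL}_x^{c,+}$ by a factor $\Omega(K^{1/H})$. This is tight up to factors polylogarithmic in $n$ (Theorem 5.6).

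**Notation.** Let $n=|V|$ and $K\ge2$. Logarithms are binary unless a base is given. Edges inside a cluster are deleted. The arc set $A$ contains both orientations of every edge, except those entering $V_1$. We write $\delta^-(W)$ for the arcs entering $W$, $\delta(W,W')$ for the arcs from $W$ to $W'$, and $f[S]=\sum_{i\in S}f_i$. Variables of nonexistent arcs are zero.

An instance is *metric* if all nodes of different clusters are adjacent and the costs come from a metric $c$ on $V$. Distinct nodes may have distance zero. The instance is *ultrametric* if moreover $c(u,w)\le\max\{c(u,v),c(v,w)\}$ for all $u,v,w$. It is *Euclidean* if $c$ is the distance between points in the plane. The optimal cost is $\mathrm{OPT}$, the LP value of a formulation $M$ is $v(M)$, and its *gap* is $\mathrm{OPT}/v(M)$.

## 2 Layered Graph Models

We first recall the two models of [15] that we need. Both minimize $c^\top x$ over binary node variables $z$ and arc variables $x$ subject to

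$$
\begin{aligned}
z[V_k]&=1 &&1\le k\le K, &&(1)\\
x[\delta^-(u)]&=z_u &&u\in V\setminus V_1, &&(2)\\
x_{uv}+x_{vu}&\le z_u &&u\in V,\ \{u,v\}\in E, &&(3)\\
x[\delta^-(W)]&\ge z_u &&u\in W\subseteq V\setminus V_1, &&(4)\\
x[\delta^-(W)]&\ge 1 &&V_k\subseteq W\subseteq V\setminus V_1,\ k\ge2. &&(5)
\end{aligned}
$$

The layered graph $G_{\rm L}$ has a node $u_0$ for each $u\in V_1$, and nodes $u_1,\dots,u_H$ for each other $u$. For $(u,v)\in A$, it contains the arc $(u_h,v_{h+1})$ whenever both ends exist. This arc has a binary variable $X^h_{uv}$. Model $\mathrm L_x^{c,++}$ consists of (1)–(5) and

$$
\begin{aligned}
\textstyle\sum_h X^h_{uv}&=x_{uv} &&(u,v)\in A, &&(6)\\
\textstyle\sum_{u\notin V_k}X^{h-1}_{uv}&\ge\textstyle\sum_{w\in V_k}X^h_{vw} &&v\notin V_1,\ h\ge1,\ k\ge2, &&(7)\\
X[\delta^-(W)]&\ge z_u &&W\text{ contains all copies of }u, &&(8)\\
X[\delta^-(W)]&\ge 1 &&W\text{ contains all copies of the nodes of some }V_k. &&(9)
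\end{aligned}
$$

In (8) and (9), $W$ contains no node of layer zero.

The layered cluster graph is built in the same way after contracting each cluster. Its arcs have binary variables $Y^h_{ij}$. Model $\mathrm{CL}_x^{c,+}$ consists of (1)–(5), the linking equations

$$\textstyle\sum_hY^h_{ij}=x[\delta(V_i,V_j)],\tag{10}$$

and three families of constraints on $Y$ alone:

- each non-root cluster has total indegree one;
- $\sum_{i\ne k}Y^{h-1}_{ij}\ge Y^h_{jk}$ for $h\ge1$;
- $Y[\delta^-(W)]\ge1$ whenever $W$ avoids the root and contains all copies of some cluster.

The condition that $W$ contain all copies of a cluster is not printed in [15, (27)], but it is needed for validity.

## 3 Scale-Layered Graph Models

A node of $G_{\rm L}$ records how many arcs lead to it, but nothing about their lengths. We add a small amount of such information.

Fix an integer $\lambda\ge2$. With $\operatorname{dist}$ denoting shortest-path distance in $G$, put

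$$R=\min_{r\in V_1}\max_{k\ge2}\operatorname{dist}(r,V_k),\qquad \Delta=R/K,\qquad J=\lceil\log_\lambda(2K^2)\rceil .$$

On a metric instance, a star shows that $\mathrm{OPT}\le KR$. The case $R=0$ is therefore trivial, and we assume $R>0$ when bounding gaps.

The *scale* $s(a)$ of an arc $a$ is the least $s\in\{0,\dots,J\}$ with $c_a\le\lambda^s\Delta$. If there is no such $s$, we call $a$ *long* and set $s(a)=J$. In all cases,

$$\lambda^{s(a)}\Delta\le\lambda c_a+\Delta.\tag{11}$$

The *signature* $\sigma(P)\subseteq\{0,\dots,J\}$ of a walk $P$ is defined recursively. A walk without arcs has signature $\emptyset$. Appending an arc of scale $s$ changes $\sigma$ to

$$\sigma\oplus s=\{s'\in\sigma:s'>s\}\cup\{s\}.$$

Thus $|\sigma(P)|$ is at most the number of arcs of $P$, and $\min\sigma(P)$ is the scale of its last arc. We use the convention $\min\emptyset=J+1$. Arcs of scale at most $s$ do not affect elements larger than $s$, which gives the following property.

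> **(S)** For $-1\le s\le J$, the prefix of $P$ that ends with its last arc of scale greater than $s$ has signature $\{s'\in\sigma(P):s'>s\}$. If there is no such arc, the prefix is taken to be empty.

For each $r\in V_1$, the *scale-layered graph* $G^r_{\rm S}$ is generated from the source $(r,0,\emptyset)$. For every generated node $(u,h,\sigma)$ and every arc $(u_h,v_{h+1})$ of $G_{\rm L}$, it contains an arc to $(v,h+1,\sigma\oplus s(u,v))$. We call this arc a copy of $(u_h,v_{h+1})$. Each arc $e$ of $G^r_{\rm S}$ has a binary variable $U^r_e$. Formulation $\mathrm{SL}$ is obtained from $\mathrm L_x^{c,++}$ by adding

$$
\begin{aligned}
\sum_{r\in V_1}\ \sum_{e\text{ copy of }(u_h,v_{h+1})}U^r_e&=X^h_{uv} &&\text{for all arcs }(u_h,v_{h+1})\text{ of }G_{\rm L}, &&(12)\\
U^r[\delta^-(W)]&\ge z_r &&r\in V_1. &&(13)
\end{aligned}
$$

In (13), $W$ ranges over the node sets of $G^r_{\rm S}$ that avoid the source and contain all copies of the nodes of some $V_k$, $k\ge2$.

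The formulation is valid. Given a feasible tree with root $r$, label each node by the number of arcs and the signature of its root path. This embeds the tree in $G^r_{\rm S}$, and we set the other vectors $U^{r'}$ to zero.

Each arc of $G_{\rm L}$ has at most

$$|V_1|\,2^{J+1}\le4|V_1|(2K^2)^{1/\log\lambda}$$

copies. For $\lambda=2^{\lceil2/\varepsilon\rceil}$, this is $O(|V_1|K^\varepsilon)$. Like the other cut constraints, (13) can be separated by maximum flow computations or replaced by polynomially many flow constraints. Hence the LP relaxation is solvable in polynomial time.

Our second model is defined for metric instances. It uses the theorem of Fakcharoenphol et al. [6], in the form with small support obtained by the method of Charikar et al. [4].

> **(E)** For every metric $c$ on $n$ points, one can compute in polynomial time a distribution over polynomially many ultrametrics $d\ge c$ such that $\mathbb E\,d(u,v)\le\beta\,c(u,v)$ for all $u,v$, where $\beta=O(\log n)$.

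Formulation $\mathrm{SL}^*$ extends $\mathrm{SL}$ by one further system (12)–(13) for each of these ultrametrics $d$. Each system has its own variables $U$, and its scales are computed from $d$ instead of $c$. The objective remains $c^\top x$. This model is also valid, and its relaxation is solvable in polynomial time.

## 4 Rounding Fractional Solutions

All instances in this section are metric. A *labeled tree* is a rooted tree whose vertices carry labels from $V$, with repetitions allowed, and whose root is labeled by a node of $V_1$. An edge costs the distance between its labels. We start with a standard shortcutting argument.

**Lemma 4.1.** *A labeled tree of depth at most $H$ that has a label in every cluster can be turned into a feasible solution of at most twice its cost.*

*Proof.* Mark the root and one vertex for each other cluster. Prune the tree until all leaves are marked. Put $\tau(p)=0$ for marked $p$. For unmarked $p$, choose a child $p'$ minimizing $c(p,p')+\tau(p')$, and let $\tau(p)$ be this minimum.

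The chosen edges form disjoint downward paths that end in marked vertices. Contract each path into its marked end. The result has one node per cluster, and its depth has not increased. An unchosen edge from $p$ to a child $p'$ now costs at most

$$\tau(p)+c(p,p')+\tau(p')\le2\bigl(c(p,p')+\tau(p')\bigr).$$

The terms $c(p,p')+\tau(p')$, summed over the unchosen edges, give the cost of the pruned tree. ∎

A *route system* with root $r\in V_1$ consists of a vector $x\ge0$ with $x[A]=K-1$ and, for each $k\ge2$, a randomly chosen walk $P_k$ from $r$ to $V_k$ with at most $H$ arcs. We require that $P_k$ traverses each arc $a$ at most $x_a$ times in expectation. The expected length of each $P_k$ is then at most $c^\top x$, so

$$c^\top x\ge R.\tag{14}$$

Say that a walk *visits* $(v,\sigma)$ if it has a prefix with end $v$ and signature $\sigma$. Put $\mu(v,\sigma)=\max_k\Pr[P_k\text{ visits }(v,\sigma)]$. The system has *load at most $B$*, where $B\ge1$, if

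$$\sum_{v}\sum_{\sigma\ne\emptyset}\mu(v,\sigma)\,\lambda^{\min\sigma}\le B\sum_{a\in A}x_a\lambda^{s(a)}.\tag{15}$$

The next lemma adapts the top-down rounding of Garg et al. [9]. It shows that signatures can replace the complete root paths stored in [8, 18].

**Lemma 4.2.** *Consider a route system of load at most $B$, an ultrametric $d\ge c$, and a number $\gamma\ge1$. Call a walk compatible if each of its arcs $a=(u,v)$ satisfies $d(u,v)\le\gamma\lambda^{s(a)}\Delta$. Let $F_k$ be the probability that $P_k$ is compatible. Then there is a random labeled tree with root label $r$ and depth at most $H$ such that*

*(i) its expected cost is at most $\gamma B(\lambda+1)\,c^\top x$;*

*(ii) for each $k\ge2$, it has a label in $V_k$ with probability at least $F_k/(2J+4)$.*

*Proof.* For $0\le s\le J$, let $\Pi_s$ be the partition of $V$ into the classes of the equivalence relation $d(u,v)\le\gamma\lambda^s\Delta$. Let $\Pi_{-1}$ be the partition into singletons. Each partition refines the next, and $\Pi_s(u)$ denotes the class of $u$. By (S), a compatible walk $P$ from $r$ that ends in $S\in\Pi_s$ satisfies

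$$P\text{ visits }\bigl(u,\{s'\in\sigma(P):s'>s\}\bigr)\text{ for some }u\in S.\tag{16}$$

For $\sigma\neq\emptyset$, define

$$\nu(v,\sigma)=\max_k\Pr[P_k\text{ is compatible and visits }(v,\sigma)].$$

Set $\nu(r,\emptyset)=1$, and $\nu(v,\emptyset)=0$ for $v\ne r$. Write $\nu(S,\sigma)=\sum_{u\in S}\nu(u,\sigma)$. A *type* is a pair $(v,\sigma)$ with $\nu(v,\sigma)>0$. Sums over pairs below range over types only.

*Construction.* The root has type $(r,\emptyset)$. A vertex of type $(u,\sigma)$ has label $u$. For each $0\le s<\min\sigma$ and each $v\in\Pi_s(u)$, it receives a random number of children of type $(v,\sigma\cup\{s\})$, with mean

$$\kappa=\frac{\nu(v,\sigma\cup\{s\})}{\nu(\Pi_s(u),\sigma)}.$$

This number is $\lfloor\kappa\rfloor$ or $\lceil\kappa\rceil$, so its variance is at most $\kappa$. All choices are independent. A vertex of type $(v,\sigma)$ has depth $|\sigma|\le H$.

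If $(v,\sigma\cup\{s\})$ is a type and $s<\min\sigma$, then $\nu(\Pi_s(v),\sigma)>0$. This follows by applying (16) to a prefix that witnesses the type. Induction on $|\sigma|$ now shows that the expected number of vertices of each type $(v,\sigma)$ is exactly $\nu(v,\sigma)$.

The edge entering a vertex of type $(v,\sigma)$ costs at most $\gamma\lambda^{\min\sigma}\Delta$. Since $\nu\le\mu$, inequalities (15) and (11) bound the expected cost by $\gamma B(\lambda c^\top x+R)$. Together with (14), this proves (i).

*First moment.* Fix $k$ with $F_k>0$. For $-1\le s<\min\sigma$ and $S\in\Pi_s$, let $f(S,\sigma,s)$ be the probability that $P_k$ is compatible, ends in $S$, and satisfies

$$\bigl(\sigma(P_k)\cup\{-1\}\bigr)\cap\{s,\dots,J\}=\sigma\cup\{s\}.$$

By (16), $f(S,\sigma,s)\le\nu(S,\sigma)$. Hence, for each type $(u,\sigma)$, the numbers

$$\alpha_s(u,\sigma)=\frac{f(\Pi_s(u),\sigma,s)}{\nu(\Pi_s(u),\sigma)},\qquad -1\le s<\min\sigma,$$

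lie in $[0,1]$. Moreover, for every $S\in\Pi_s$,

$$\sum_{u\in S}\nu(u,\sigma)\,\alpha_s(u,\sigma)=f(S,\sigma,s).\tag{17}$$

For $s\ge0$, splitting according to the next smaller element of $\sigma(P_k)\cup\{-1\}$ gives

$$f(S,\sigma,s)=\sum_{s'=-1}^{s-1}\ \sum_{S'\in\Pi_{s'},\,S'\subseteq S}f(S',\sigma\cup\{s\},s').\tag{18}$$

Give each vertex of type $(u,\sigma)$ the weight $\alpha_{-1}(u,\sigma)$. This weight is positive only if $u\in V_k$. Let $Z$ be the total weight of the tree. Let $\varphi(u,\sigma)$ be the expected weight of the subtree rooted at a vertex of type $(u,\sigma)$. We claim that

$$\varphi(u,\sigma)=\sum_{-1\le s<\min\sigma}\alpha_s(u,\sigma).\tag{19}$$

We use induction on $\min\sigma$. The vertex itself contributes the term $s=-1$. For $s\ge0$ and $S=\Pi_s(u)$, the children created for $s$ contribute

$$\frac{1}{\nu(S,\sigma)}\sum_{v\in S}\nu(v,\sigma\cup\{s\})\,\varphi(v,\sigma\cup\{s\}).$$

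By the induction hypothesis, (17) and (18), this equals $f(S,\sigma,s)/\nu(S,\sigma)=\alpha_s(u,\sigma)$. This proves (19). Applying (19) and (17) with $\sigma=\emptyset$ gives $\mathbb EZ=\sum_{s,S}f(S,\emptyset,s)=F_k$.

*Second moment.* Consider a sum of $N$ independent copies of a variable $Z'$, where $N$ is independent of them and $\operatorname{Var}N\le\mathbb EN=\kappa$. Its variance is

$$\kappa\operatorname{Var}Z'+(\operatorname{Var}N)(\mathbb EZ')^2\le\kappa\,\mathbb E[Z'^2].$$

Thus the second moment of a subtree weight is at most $\varphi^2$ plus the second moments for its child types, each multiplied by the corresponding $\kappa$. Unrolling this recursion gives

$$\mathbb E[Z^2]\le\sum_{u,\sigma}\nu(u,\sigma)\,\varphi(u,\sigma)^2 .$$

Since all $\alpha_s$ lie in $[0,1]$, equation (19) implies

$$\varphi^2\le2\sum_s\alpha_s\sum_{s\le s'<\min\sigma}\alpha_{s'}\le2\sum_s(\min\sigma-s)\,\alpha_s .$$

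Using (17), we obtain

$$\mathbb E[Z^2]\le2\sum_{\sigma,s,S}(\min\sigma-s)\,f(S,\sigma,s)=2(J+2)F_k .$$

For the last equality, note that a compatible walk with signature $s_1>\dots>s_j$ has total coefficient $(J+1-s_1)+(s_1-s_2)+\dots+(s_j+1)=J+2$. Finally, $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb E[Z^2]$ by the Cauchy–Schwarz inequality. This proves (ii). ∎

**Lemma 4.3.** *If there is a route system of load at most $B$, then*

$$\mathrm{OPT}\le O(\gamma B\lambda J\log K)\;c^\top x .$$

*Here $\gamma=1$ for ultrametric instances, $\gamma=O(H)$ for Euclidean instances, and $\gamma=O(H\log n)$ for general metric instances. Given the route system explicitly, a solution within this bound can be found in expected polynomial time.*

*Proof.* If $c^\top x\ge KR$, a cheapest star suffices. Otherwise, each $P_k$ contains a long arc with probability at most $1/2$, because a long arc costs more than $2KR$. In the ultrametric case, the choice $d=c$ and $\gamma=1$ therefore gives $F_k\ge1/2$.

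In the other cases, we use a random ultrametric $d\ge c$ with

$$\Pr[d(u,v)>t]\le\beta\,c(u,v)/t\qquad\text{for all }t>0.$$

By (E) and Markov's inequality, this is possible with $\beta=O(\log n)$.

In the plane, randomly shifted nested grids [2] give $\beta=6$. Use grids of side $2^j$ for $j\le j_0$, where $2^{j_0}$ is at least the diameter, with a common uniform shift. For distinct points, let $d(u,v)=2^{j+1}$, where $j$ is the smallest index at which they share a cell, or $j=j_0+1$ if there is none. If $d(u,v)>t$, the points are separated by the finest grid of side greater than $t/4$. This has probability at most $4\sqrt2\,c(u,v)/t$.

Take $\gamma=2H\beta$. An arc that is not long violates compatibility with probability at most $1/(2H)$. A union bound over the arcs of $P_k$ gives $\mathbb EF_k\ge1/4$.

In all cases, apply Lemma 4.2 independently $T=\lceil8(J+2)\ln(2K)\rceil$ times, with a fresh $d$ each time, and identify the roots. The probability that some cluster is missed is at most $Ke^{-T/(8(J+2))}\le1/2$. The probability that the cost exceeds $4T\gamma B(\lambda+1)c^\top x$ is at most $1/4$. Repeat until neither event occurs, and apply Lemma 4.1. Each application of Lemma 4.2 creates at most $n2^{J+1}$ vertices in expectation, so the expected running time is polynomial. ∎

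The last lemma uses only cuts in the original graph. It combines a standard depth reduction, in the spirit of [19], with the following result of [6, 9].

> **(G)** Let $\xi\ge0$ be an edge vector that has value at least one on every cut separating $r$ from some $V_k$, $k\ge2$. Then some tree containing $r$ and meeting all these sets costs $O(\log^2n\log K)\,c^\top\xi$.

**Lemma 4.4.** *Let $r\in V_1$, and let $x\ge0$ satisfy $x[\delta^-(W)]\ge1$ whenever $V_k\subseteq W\subseteq V\setminus\{r\}$ and $k\ge2$. Then, for every integer $1\le h\le H$,*

$$\mathrm{OPT}\le O(hK^{1/h}\log^2n\log K)\;c^\top x .$$

*In particular, the factor is $O(\log^2n\log^2K)$ if $H\ge\log K$.*

*Proof.* Apply (G) to $\xi_{uv}=x_{uv}+x_{vu}$. By doubling and shortcutting the tree, we obtain a path of at most twice its cost that starts in $r$ and has one node per cluster. Number its nodes $0,\dots,K-1$, and let $q=\lceil K^{1/h}\rceil$.

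Define the parent of $j>0$ by setting the lowest nonzero base-$q$ digit of $j$ to zero. The resulting tree has depth at most $h$. For each of the $h$ digit positions, every path edge is spanned by at most $q-1\le K^{1/h}$ tree edges. The triangle inequality gives the bound. For the last claim, take $h=\lceil\log K\rceil$. ∎

## 5 Polyhedral Comparison

As in [15], a formulation is *strictly stronger* than another if its LP value is never smaller and is larger on some instance. In statements about $\mathrm{SL}$ and $\mathrm{SL}^*$, the parameter $\lambda$ is a constant. Table 1 summarizes the results of this section.

**Table 1:** Worst-case gaps on metric instances. The first two rows assume $|V_1|=1$. Constants in the middle column may depend on $H$.

| Model | Fixed $H\ge2$ | Worst case over all $H$ |
|---|---|---|
| $\mathrm{CL}_x^{c,+}$ | $\Omega(K^{1/H})$ and $O(K^{1/H}\log^3n)$ | $\Omega(\sqrt K)$ |
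| $\mathrm L_x^{c,++}$ | $\Omega((\log n/\log\log n)^{H-4})$ and $O(\log^{H+2}n)$ | $2^{\Theta(\sqrt{\log n})}$ |
| $\mathrm{SL}$ | $O(\log n\log^2K)$ | $O(\log^2n\log^2K)$ |
| $\mathrm{SL}^*$ | $O(\log n\log^2K)$ | $O(\log n\log^2K)$ |

We begin with the guarantees for the new models.

**Theorem 5.1.** *The following bounds hold for every hop limit and every size of the root cluster.*

*(i) The gap of $\mathrm{SL}$ is $O(\log^2K)$ on ultrametric instances, $O(H\log^2K)$ on Euclidean instances, and $O(\min\{H,\log n\}\log n\log^2K)$ on metric instances.*

*(ii) The gap of $\mathrm{SL}^*$ is $O(\log n\log^2K)$ on metric instances. A feasible solution within this factor of $v(\mathrm{SL}^*)$ can be computed in expected polynomial time.*

*Proof.* Consider any feasible point of the relaxation of $\mathrm{SL}$. For each $r\in V_1$ with $z_r>0$, let $x^r_a$ be the sum of $U^r_e/z_r$ over all copies $e$ of the arc $a$. By (6) and (12), $\sum_rz_rx^r\le x$.

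For $k\ge2$, constraints (13) give $x^r[\delta^-(V_k)]\ge1$, while (1) and (2) give $x[\delta^-(V_k)]=1$. Thus $x^r[\delta^-(V_k)]=1$ and $x^r[A]=K-1$. Choose $r$ with $c^\top x^r\le c^\top x$.

By the max-flow min-cut theorem, the capacities $U^r/z_r$ support a unit flow from the source to the copies of each $V_k$. Decompose these flows into paths and project the paths to $G$. This gives a route system with vector $x^r$, in which

$$\mu(v,\sigma)\le\sum_hU^r[\delta^-((v,h,\sigma))]/z_r\qquad(\sigma\ne\emptyset).$$

Every arc entering $(v,h,\sigma)$ has scale $\min\sigma$, so the load is at most one. Since $J=O(\log K)$, Lemma 4.3 gives the factors $O(\log^2K)$, $O(H\log^2K)$ and $O(H\log n\log^2K)$ in the three cases. For $H\ge\log n$, apply Lemma 4.4 to $x^r$ instead. This proves (i).

For (ii), let $x$ belong to an optimal LP solution of $\mathrm{SL}^*$. By (E), one of the ultrametrics satisfies $d^\top x\le\beta c^\top x$. The LP solution contains a feasible point of the relaxation of $\mathrm{SL}$ for the costs $d$. The ultrametric case above rounds this point to a solution of $d$-cost $O(\log^2K)\,d^\top x$. Its $c$-cost is no larger. ∎

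**Theorem 5.2.** *For every $H\ge1$, formulation $\mathrm{SL}$ is strictly stronger than $\mathrm L_x^{c,++}$. If $|V_1|=2$ is allowed, then $\mathrm L_x^{c,++}$ has no finite gap even on Euclidean instances.*

*Proof.* Formulation $\mathrm{SL}$ contains all constraints of $\mathrm L_x^{c,++}$, so its value is never smaller, whatever the costs.

Take two points at distance one. Place one root node and both nodes of $V_2$ at the first point. Place the other root node and both nodes of $V_3$ at the second. Set every $z_u$ to $1/2$, and set $x_a=X^0_a=1/2$ on the four arcs of cost zero. All other variables are zero. This satisfies (1)–(9), so $v(\mathrm L_x^{c,++})=0$. The route system from the previous proof and (14) give $v(\mathrm{SL})\ge R=1$. ∎

The defect in this example disappears if one enumerates the root nodes. We next show that a superpolylogarithmic gap remains with a single root node. The following criterion will certify feasibility.

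**Lemma 5.3.** *Let $V_1=\{r\}$ and $X\ge0$. Define $x$ by (6), and $z$ by (2) and $z_r=1$, and suppose that (1) holds. Suppose that for each $k\ge2$ there is a random path in $G_{\rm L}$ from $r_0$ to a copy of a node of $V_k$ which meets every cluster at most once and uses each arc with probability at most its $X$-value. Then $(x,z,X)$ is feasible for the relaxation of $\mathrm L_x^{c,++}$.*

*Proof.* The arcs entering copies of $V_k$ have total value one, and the path for $V_k$ uses exactly one of them. Each is therefore used with probability exactly its value. In particular, the path ends in a copy of $u\in V_k$ with probability $z_u$. This gives (4), (5), (8) and (9).

If the last arc of the path leaves $v_h$, where $h\ge1$, then the path entered $v_h$ from outside $V_k$. This gives (7). Similarly, for $u,v\ne r$, a path ending with $(u,v)$ enters $u$ from a node other than $v$. Hence $x_{uv}\le z_u-x_{vu}$. The cases of (3) involving $r$, and the upper bounds of one on all variables, follow from (1) and (2). ∎

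In the construction below, fractional paths with different histories share capacity. The directed Steiner tree gaps of [16, 20] exploit the same effect, and the hierarchical thinning of the clusters resembles the groups in [14]. Here, however, all edges are available at their Euclidean length, so the structure of a cheap solution has to be forced geometrically.

**Theorem 5.4.** *For all integers $H\ge5$ and $b\ge2$, there is a Euclidean instance with hop limit $H$, $|V_1|=1$ and $\log n=O(bH^2\log b)$ on which*

$$\frac{\mathrm{OPT}}{v(\mathrm L_x^{c,++})}\ge\frac{b^{H-4}}{270H^3}.$$

*Proof.* Put $m=H-1$, $q=b^m$ and $\Lambda=4bm$. Note that $q\ge H$.

*The instance.* Let $Q$ be the set of points of $[0,1)^2$ whose coordinates are multiples of $q^{-2\Lambda}$, so that $|Q|=q^{4\Lambda}$. Writing both coordinates in base $q$, we regard a point of $Q$ as a string of $2\Lambda$ digit pairs. An *$\ell$-cell* is a half-open square of the standard grid of side $q^{-\ell}$. Two points of $Q$ share an $\ell$-cell exactly when their first $\ell$ digit pairs agree.

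A *pattern* is a vector $g\in\{b+1,\dots,2b\}^m$. It determines

$$\ell_i=2(g_1+\dots+g_i)\le\Lambda\quad(0\le i\le m),\qquad \rho_i=q^{-\ell_{i-1}}\quad(1\le i\le m+1).$$

Thus $\rho_1=1$ and $\rho_{i+1}\le q^{-6}\rho_i$. The *fixed positions* of $g$ are

$$\ell_i+1,\dots,\ell_i+g_i\qquad(1\le i\le m-1).$$

Since $g_i\le2b\le2g_{i+1}-2$, we have $\ell_i+g_i\le\ell_{i+1}-2$. A *$g$-set* consists of all points of $Q$ with prescribed digit pairs at the fixed positions. The $g$-sets partition $Q$.

The instance has three kinds of clusters.

- The root cluster consists of a node $r$ at $(-1,0)$.
- For $1\le i\le m$ and $p\in Q$, one cluster consists of a *hub* $[i,p]$ located at $p$ and a *twin* located at $(-1,0)$.
- For each pattern $g$ and each $g$-set $S$, there are $q^\Lambda$ *terminal clusters*. Each has one node at every point of $S$.

Hence $n=1+2m|Q|+q^{\Lambda+1}|Q|$, and $\log n=O(bm^2\log b)$.

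*A fractional solution.* For $p',p\in Q$, let $w(p',p)$ be the sum of $q^{3\ell}/|Q|^2$ over all $\ell\in\{0,\dots,\Lambda\}$ for which $p'$ and $p$ share an $\ell$-cell. Then

$$|Q|^{-2}\le w(p',p)\le|Q|^{-1},\qquad \sum_{p'}w(p',p)=\sum_{\ell=0}^\Lambda\frac{q^\ell}{|Q|}=:\eta\le1.\tag{20}$$

Give the following values to $X$, and set all others to zero.

- Each arc $(r,[1,p])$ has value $1/|Q|$ as the first hop.
- For $2\le i\le m$, the arc $([i-1,p'],[i,p])$ has value $w(p',p)$ as hop $i$.
- For a terminal cluster with point set $S$ and $p\in S$, the arc from $[m,p]$ to its node at $p$ has value $1/|S|$ as hop $H$.
- The arc from $r$ to a twin has, as the first hop, value one minus the total value entering the corresponding hub.

Constraints (1) hold. We now give the paths required by Lemma 5.3.

For the cluster of $[1,p]$, use the two arcs from $r$ with their $X$-values. For the cluster of $[i,p]$ with $i\ge2$, go to the twin with probability $1-\eta$. For each $p'$, with probability $w(p',p)$, use the path

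$$r,\ [1,p_1],\dots,[i-2,p_{i-2}],\ [i-1,p'],\ [i,p],$$

where $p_1,\dots,p_{i-2}$ are independent and uniform in $Q$. Each arc from $r$ to a hub is used with probability at most $1/|Q|$. Each arc between hubs, other than the last arc of the path, is used with probability at most $|Q|^{-2}$. By (20), all capacities are respected.

For a terminal cluster with pattern $g$ and set $S$, choose $p_m$ uniformly in $S$. For $i=m,\dots,2$, choose $p_{i-1}$ uniformly among the points of $Q$ in the $\ell_{i-1}$-cell of $p_i$. Use the path through $[1,p_1],\dots,[m,p_m]$ to the terminal node at $p_m$.

Exactly $\ell_{i-1}/2$ digit pairs of $p_i$ are prescribed, and the others are independent and uniform. Thus $\Pr[p_i=p]\le q^{\ell_{i-1}}/|Q|$. In particular, $p_1$ is uniform. For $i\ge2$, it follows that

$$\Pr[p_{i-1}=p',\,p_i=p]\le q^{3\ell_{i-1}}/|Q|^2,$$

and this probability is zero unless $p'$ and $p$ share an $\ell_{i-1}$-cell. It is therefore at most $w(p',p)$, and Lemma 5.3 applies.

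The first hops cost at most $\sqrt5$ in total. Between two consecutive hub layers, the terms of $w$ with index $\ell$ have total value $q^\ell$ and lie on arcs of length at most $\sqrt2\,q^{-\ell}$. The last hops are free. Therefore

$$v(\mathrm L_x^{c,++})\le\sqrt5+\sqrt2\,(m-1)(\Lambda+1)\le6bm^2.\tag{21}$$

*Two estimates.* Fix a feasible tree, directed away from $r$, and let $\Gamma$ be its cost. Choose uniformly a pattern $g$, then a $g$-set $S$, and then one of its terminal clusters. Let $t$ be the tree node in this cluster, and let $e_1,\dots,e_h$ be its root path. We write $|e|$ for the length of an arc.

Condition on $g$. The set $S$ meets a given $(\ell_i-2)$-cell with probability at most $\rho_i$, because $\ell_{i-1}/2$ fixed positions are at most $\ell_i-2$. For $i<m$, it meets a given $(\ell_i+1)$-cell with probability at most $\rho_i/q^2$.

A disk of radius $q^2\rho_{i+1}$ meets at most nine $(\ell_i-2)$-cells. For $1\le\theta\le q$, a disk of radius $2\rho_{i+1}/\theta$ meets at most $(4q/\theta+2)^2\le36q^2/\theta^2$ of the $(\ell_i+1)$-cells. Since $t$ lies in $S$, every fixed node $u$ satisfies

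$$
\begin{aligned}
\Pr[c(u,t)\le q^2\rho_{i+1}\mid g]&\le9\rho_i &&(1\le i\le m), &&(22)\\
\Pr[c(u,t)\le2\rho_{i+1}/\theta\mid g]&\le36\rho_i/\theta^2 &&(1\le i<m,\ 1\le\theta\le q). &&(23)
\end{aligned}
$$

*Upper bounds on the hop lengths.* Call the outcome *exceptional* if one of the following holds:

- for some $2\le i\le m$, the node $t$ is within distance $q^2\rho_{i+1}$ of the head of a tree arc of length at least $q\rho_i$;
- $|e_h|\ge q\rho_{m+1}$.

At most $\Gamma/(q\rho_i)$ tree arcs have length at least $q\rho_i$. By (22), the first event has probability at most $9\Gamma/q$ for each $i$. At most $\Gamma q^{\Lambda-1}$ tree arcs have length at least $q\rho_{m+1}$. Each enters one cluster, and given $g$ our cluster is uniform among at least $q^\Lambda$ clusters. So the second event has probability at most $\Gamma/q$. Altogether,

$$\Pr[\text{exceptional}]\le9m\Gamma/q.\tag{24}$$

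Suppose that the outcome is not exceptional. For $2\le i\le m+1$, let $j_i$ be the last index with $|e_{j_i}|\ge q\rho_i$. It exists because some arc of the path leads from $(-1,0)$ into the unit square.

For $i\le m$, the node $t$ is farther than $q^2\rho_{i+1}\ge Hq\rho_{i+1}$ from the head of $e_{j_i}$. Some later arc thus has length at least $q\rho_{i+1}$, so $j_{i+1}>j_i$. Also $j_{m+1}<h$. We obtain

$$1\le j_2<\dots<j_{m+1}<h\le m+1.$$

Hence $h=m+1$ and $j_i=i-1$. It follows that

$$|e_i|<q\rho_i\quad(2\le i\le m+1),\qquad\text{and therefore}\qquad|e_1|\ge1.\tag{25}$$

*Different patterns need different arcs.* For $1\le i\le m$, put $\theta_i=b^{m-i+1}\le q$. Let $N_i(g)$ be the set of tree nodes of depth $i$ whose root path $e'_1,\dots,e'_i$ satisfies

$$|e'_j|\ge\rho_j/\theta_j\quad(1\le j\le i),\qquad|e'_j|<q\rho_j\quad(2\le j\le i).$$

Both $N_i(g)$ and $\rho_i$ depend only on the prefix $(g_1,\dots,g_{i-1})$. The intervals $[q^{-\ell-1},q^{-\ell+1})$ are disjoint for distinct even $\ell$. A node of $N_i(g)$ therefore determines $\ell_1,\dots,\ell_{i-1}$, and the sets belonging to the $b^{i-1}$ prefixes are pairwise disjoint. Summing the lengths of the arcs entering their nodes gives

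$$\mathbb E\bigl[\,|N_i(g)|\,\rho_i\,\bigr]\le\Gamma\,\theta_i\,b^{1-i}.\tag{26}$$

For a nonexceptional outcome, let $I$ be the largest $i\le m$ such that the head of $e_i$ lies in $N_i(g)$. It exists by (25).

If $I=i<m$, then (25) forces $|e_{i+1}|<\rho_{i+1}/\theta_{i+1}$. The later arcs have total length at most $Hq\rho_{i+2}\le\rho_{i+1}/\theta_{i+1}$. Thus $t$ is within distance $2\rho_{i+1}/\theta_{i+1}$ of a node of $N_i(g)$. By (23) and (26), this case has probability at most

$$36\,\Gamma\,\theta_i\,b^{1-i}/\theta_{i+1}^2=36\,\Gamma\,b^{2-m}.$$

If $I=m$, then $t$ is within distance $q\rho_{m+1}$ of a node of $N_m(g)$. By (22) and (26), this case has probability at most $9\Gamma b^{2-m}$.

Together with (24), these cases cover all outcomes. Hence

$$1\le9m\Gamma b^{-m}+36m\Gamma b^{2-m}\le45m\Gamma b^{2-m}.$$

So $\mathrm{OPT}\ge b^{m-2}/(45m)$, and the theorem follows from (21). ∎

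We can now determine the gap of the strongest model of [15].

**Theorem 5.5.** *Consider metric instances with at most $n$ nodes and $|V_1|=1$.*

*(i) The largest gap of $\mathrm L_x^{c,++}$, taken over all hop limits, is $2^{\Theta(\sqrt{\log n})}$.*

*(ii) The largest ratio $v(\mathrm{SL})/v(\mathrm L_x^{c,++})$, taken over all hop limits, is also $2^{\Theta(\sqrt{\log n})}$.*

*(iii) For fixed $H$, the largest gap of $\mathrm L_x^{c,++}$ is $\Omega((\log n/\log\log n)^{H-4})$ and $O(\log^{H+2}n)$.*

*All lower bounds hold for Euclidean instances.*

*Proof.* For the lower bound in (i), apply Theorem 5.4 with $b=2$ and $H=\Theta(\sqrt{\log n})$. The lower bound in (iii) is trivial for $H\le4$. For $H\ge5$, take $b=\Theta(\log n/\log\log n)$.

For the upper bounds, take an optimal LP solution. By (9), the capacities $X$ support a unit flow to each cluster. Path decompositions give a route system with vector $x$. The model does not depend on $\lambda$, so we may choose $\lambda$ freely in the analysis.

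For $\sigma\neq\emptyset$, the value $\mu(v,\sigma)$ is at most the total $x$-value of the arcs of scale $\min\sigma$ that enter $v$. It is zero if $|\sigma|>H$. Counting the signatures of size at most $H$ with a given minimum shows that the load is at most

$$B=\min\{2^J,(J+1)^{H-1}\}.$$

By Lemma 4.3, the gap is $O(HB\lambda J\log n\log K)$. The choice $\lambda=2$ proves (iii).

If $H<\log K$, choose $\lambda=2^{\lceil\sqrt{\log K}\rceil}$. Then $J=O(\sqrt{\log K})$, and the gap is at most $2^{O(\sqrt{\log K})}\log n$. If $H\ge\log K$, Lemma 4.4 bounds the gap by $O(\log^4n)$. This proves (i).

Statement (ii) follows from (i), since $v(\mathrm{SL})\le\mathrm{OPT}\le O(\log^4n)\,v(\mathrm{SL})$ by Theorem 5.1. ∎

Finally, we quantify the relation between the two kinds of models in [15, Theorem 4.5(ii)]. The proof uses a fractional form of the known fact that shallow trees on equally spaced collinear points are expensive, cf. [5].

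**Theorem 5.6.** *Let $H\ge2$ be fixed.*

*(i) For every integer $q\ge2$, there is an instance on a line with $|V_1|=1$, $K=4q^H+1$ and $n\le K^2$ such that*

$$\frac{v(\mathrm L_x^{c,++})}{v(\mathrm{CL}_x^{c,+})}\ge\frac{q-1}4=\Omega(K^{1/H}).$$

*(ii) On every metric instance with $|V_1|=1$, the gap of $\mathrm{CL}_x^{c,+}$ is $O(K^{1/H}\log^2n\log K)$.*

*Proof.* Statement (ii) follows from (5) and Lemma 4.4.

For (i), put $N=2q^H$. Place the root at $0$ and a singleton cluster $\{t_j\}$ at each $j\in\{1,\dots,N\}$. Add $N$ *relay clusters*, each with one node at every position $1,\dots,N$.

Assign the relay clusters to these positions by a uniformly random bijection. Connect the root and the chosen relay nodes by a path from left to right, and attach $t_j$ to the chosen relay node at $j$. This tree has one node per cluster and costs $N$. Its expected incidence vector $(x,z)$ therefore satisfies (1)–(5). The value $x[\delta(V_i,V_j)]$ is $1/N$ from the root to each relay cluster, and $1/N$ from each relay cluster to every other non-root cluster. It is zero otherwise.

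Now choose one relay cluster uniformly. In the cluster graph, join the root to this cluster, and join this cluster to all remaining ones. This is a tree of depth two. Its expected layered incidence vector $Y$ satisfies all constraints on $Y$ alone, and it satisfies (10) for the above $x$. Hence $v(\mathrm{CL}_x^{c,+})\le N$.

Next consider any LP solution of $\mathrm L_x^{c,++}$. Say that an arc $(u,v)$ *serves* $j$ if $c_{uv}\ge(q-1)(1+c(v,t_j))$. An arc $a$ serves at most $2c_a/(q-1)$ indices.

Let $j\ge q^H$. Along a walk from the root to $t_j$, the distance to $t_j$ plus one falls from more than $q^H$ to one. If the walk has at most $H$ arcs, some arc reduces this quantity by a factor of at least $q$. By the triangle inequality, that arc serves $j$. The unit flow provided by (9) thus shows that the arcs serving $j$ have total $x$-value at least one.

Summing over $q^H\le j\le N$ gives $2c^\top x/(q-1)\ge N/2$. Hence $v(\mathrm L_x^{c,++})\ge N(q-1)/4$. ∎

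## 6 Conclusions

On metric instances with a single root node, the information stored in a layered graph determines the order of its integrality gap. Storing the depth of each cluster leaves a polynomial gap. Storing the depth of each node reduces the worst case to $2^{\Theta(\sqrt{\log n})}$. Storing the signature of the root path as well gives a polylogarithmic gap with a polynomial increase in size, and this guarantee extends to arbitrary root clusters.

These are worst-case results, and the lower-bound instances of Theorem 5.4 are far larger than the usual benchmarks. We have not tested the new models computationally. Their performance in branch-and-cut and the exact polylogarithmic order of their gaps remain open.
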